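# Explained Variance of Sparse PCA via Direction Cosines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis (sparse PCA) gives up some explained variance in return for loadings that are easier to read. For their method SPCArt, Hu, Pan, Wang and Wu bounded the loss: $r$ sparse loadings at angle $\theta$ from the rotated PCA loadings keep at least a fraction $\cos^2\theta-\sqrt{r-1}\sin 2\theta$ of the variance explained by PCA. Their proof combines a trace expansion with the Gershgorin circle theorem. We give a proof of a few lines, which treats one principal direction at a time and uses the Cauchy–Schwarz and triangle inequalities once each. It needs fewer assumptions and yields the stronger factor $[\cos\theta-\sqrt{r-1}\sin\theta]_+^2$, the best one obtainable from the angles alone.

## 1 Introduction

High-dimensional data are often summarized by a few linear combinations of the variables. When these combinations are altered to make them interpretable, one wants to know how much of the variance survives.

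### 1.1 PCA

PCA takes as loadings the $r$ leading eigenvectors $V=[V_1,\dots,V_r]$ of $A^TA$, where $A$ is the centered data matrix. Every rotation $Z=VR^T$ explains the same total variance as $V$. The rotation can therefore be chosen to serve another purpose.

### 1.2 Sparse PCA

SPCArt [1] chooses it for sparsity. The method truncates the small entries of $Z$, normalizes the columns to get sparse loadings $X$, refits $R$, and repeats. Its main guarantee, and the one bound that [1] singles out as specific to the method, is Theorem 13 of [1]. Suppose that, at convergence,

- every $X_i$ makes the same angle $\theta$ with $Z_i$, and
- $\sum_j (Z_i^TX_j)^2\le 1$ for every $i$ (the *row condition*).

Then the explained variance satisfies

$$EV(X)\ \ge\ \bigl(\cos^2\theta-\sqrt{r-1}\,\sin 2\theta\bigr)\,EV(V), \tag{1}$$

and so $EV(X)\ge(\cos^2\theta-O(\theta))\,EV(V)$ for small $\theta$.

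### 1.3 Our Proof: Direction Cosines

A unit vector in the principal subspace makes $r$ angles with the axes $Z_1,\dots,Z_r$. Their squared cosines add up to $1$, so their squared sines add up to $r-1$. We show that this identity accounts for the constant in (1).

The paper makes three contributions: (1) a short, self-contained proof of the bound; (2) a stronger bound from the same proof, without convergence, equal angles or the row condition; (3) examples that show how tight the bound is.

Section 2 reviews earlier work. Section 3 explains the idea and states the results. Section 4 compares the two proofs, and Section 5 concludes. The entire proof of (1) is in Appendix A.1. The examples, which the proof does not use, are in Appendix B.

## 2 Related Work

Three lines of work bear on the bound.

*1. Rotation and truncation.* Rotating PCA loadings [2] and thresholding them [3] are classical aids to interpretation. SPCArt [1] alternates the two, and Chen and Rohe [4] combine them in a different iteration. The only earlier proof of (1) that we know is the one in Appendix B of [1]. We keep two of its ideas: discarding the trailing eigenvalues of $A^TA$, and separating from $X_i$ its component along $Z_i$.

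*2. Angles after truncation.* Proposition 6 of [1] and Lemma 3.1 of Xu, Yang and Zhang [5] bound the orthogonality that two vectors lose under truncation. Our estimate for a single loading is an elementary fact of the same kind.

*3. Perturbation of bases and frames.* Bounding a perturbed system from below by the triangle inequality is the classical Paley–Wiener argument, which Christensen [6], [7] extended to frames. Our proof follows this pattern. Used directly, with the sum of the squared perturbations as the error, the argument gives the factor $[\cos\theta-\sqrt r\sin\theta]_+^2$. For small $\theta>0$ this falls short of (1). The direction cosines replace $r$ by $r-1$.

## 3 Explained Variance via Direction Cosines

We begin with the idea, then state the bounds and examine their tightness. Table 1 collects the notation.

**Table 1. Major notations.**

| notation | interpretation |
|---|---|
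| $A\in\mathbb R^{n\times p}$ | data matrix |
| $V_k,\ \sigma_k^2$ | orthonormal eigenvectors of $A^TA$ and their eigenvalues, $\sigma_1^2\ge\dots\ge\sigma_p^2$ |
| $V$ | $[V_1,\dots,V_r]$ |
| $Z$ | $VR^T$, where $R\in\mathbb R^{r\times r}$ is orthogonal |
| $X$ | a $p\times r$ matrix with unit columns $X_i$ |
| $C$ | $Z^TX$ |
| $Polar(B)$ | $PQ^T$, where $B=PDQ^T$ is an SVD |
| $\lVert\cdot\rVert,\ [y]_+$ | Euclidean norm, $\max(y,0)$ |

### 3.1 Motivation

The loadings $X$ collect the variance along a principal direction $v$ with weight $\|X^Tv\|^2$. It is therefore enough to show that the vector $X^Tv$ is long.

Each $X_i$ has a component along $Z_i$ and an error perpendicular to $Z_i$. The first meets $v$ through the cosine of the angle between $v$ and $Z_i$. The second can meet $v$ only through the sine. The cosines form a vector of length $1$, and the sines form a vector of length $\sqrt{r-1}$. Hence $X^Tv$ is a vector of length $\cos\theta$ plus an error of length at most $\sqrt{r-1}\sin\theta$.

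### 3.2 Performance Analysis

We address two questions:

(1) What fraction of the variance do the deviation angles guarantee?

(2) Can that fraction be raised?

**Definition 1.** The **deviation angle** of $X_i$ is $\theta_i=\arccos(Z_i^TX_i)$.

**Definition 2.** The **explained variance** of $X$ is $EV(X)=tr(X^TA^TAX)$. In particular, $EV(V)=\sum_{k\le r}\sigma_k^2$.

**Definition 3.** For $0\le\lambda<1$, **truncation by energy** (T-en) zeroes the entries of $Z_i$ in increasing order of magnitude, for as long as the removed squares add up to at most $\lambda$. Normalizing the result gives $X_i$. If also $R=Polar(X^TV)$, then $(X,R)$ is a **fixed point** of SPCArt with T-en.

These notions are those of [1], where convergence means being at a fixed point. That paper also assigns the angle $\pi/2$ to a column truncated to zero. The bounds below are trivial at $\theta=\pi/2$, so we lose nothing by taking unit columns.

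#### 3.2.1 Explained Variance

**Theorem 4.** *If $\theta_i\le\theta\le\pi/2$ for all $i$, then*

$$EV(X)\ \ge\ \bigl[\cos\theta-\sqrt{r-1}\,\sin\theta\bigr]_+^2\,EV(V)\ \ge\ \bigl(\cos^2\theta-\sqrt{r-1}\,\sin2\theta\bigr)\,EV(V). \tag{2}$$

Since $\sin2\theta\le2\theta$, the last factor is at least $\cos^2\theta-2\sqrt{r-1}\,\theta$. Theorem 4 thus contains both assertions of Theorem 13 of [1].

Allowing unequal angles is useful, because T-en guarantees only an upper bound on each angle. The theorem can now be applied to it with nothing left to check.

**Corollary 5.** *At every iteration of SPCArt with T-en,*

$$EV(X)\ \ge\ \bigl[\sqrt{1-\lambda}-\sqrt{(r-1)\lambda}\,\bigr]_+^2\,EV(V).$$

#### 3.2.2 Tightness

We give two results. The first concerns arbitrary unit loadings, and the second concerns loadings obtained by truncation.

**Proposition 6.** *Fix $r\ge2$ and $0\le\theta\le\pi/2$. The infimum of $EV(X)/EV(V)$, over all $A\neq0$, $R$ and $X$ with $\theta_i\le\theta$ for all $i$, equals $[\cos\theta-\sqrt{r-1}\sin\theta]_+^2$.*

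A better bound must therefore use more than the angles. Even the fixed point equations cannot improve it to first order in $\theta$.

**Proposition 7.** *Fix $r\ge2$ and $0<\lambda<(r-1)/r^2$, and let $\theta=\arcsin\sqrt\lambda$. There are data matrices and fixed points of SPCArt with T-en, with all $\theta_i=\theta$ and with the row condition satisfied, for which $EV(X)/EV(V)$ is arbitrarily close to*

$$\frac{\bigl(1-\sqrt{(r-1)\lambda}\bigr)^2}{1-\lambda}=1-2\sqrt{r-1}\,\theta+O(\theta^2).$$

For example, take $r=2$ and $\lambda=0.05$. Corollary 5 guarantees a ratio of about $0.564$, and Proposition 7 gives fixed points with ratio about $0.635$. The informal estimate $1-\lambda=0.95$, suggested after Theorem 13 in [1], is therefore not a worst-case guarantee at fixed points. This does not affect the theorem itself.

## 4 Relation to the Original Proof

The proof in [1] writes $C=\cos\theta\,I+\bar C$ and expands $tr(MCC^T)$, where $M=Z^TA^TAZ$. It then

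1. discards the term containing $\bar C\bar C^T$;
2. bounds the least eigenvalue of $S=\bar C+\bar C^T$ by the Gershgorin circle theorem;
3. splits each Gershgorin radius into a row sum and a column sum of $\bar C$, and passes from $\ell_1$ to $\ell_2$ norms;
4. bounds the columns by Bessel's inequality and the rows by the row condition;
5. returns to the trace through $tr(MS)\ge\lambda_{\min}(S)\,tr(M)$.

Our proof estimates the length of one vector. It forms none of these matrices and needs neither an eigenvalue bound nor a trace inequality. The rows of $C$ enter the original proof through the symmetrized matrix $S$, which explains why we need no condition on them.

Removing the row condition is a gain only before convergence. At a fixed point, $X^TV=PDQ^T$ and $R=PQ^T$ give $C^T=PDP^T$. The rows of $C$ are then its columns $Z^TX_i$, whose lengths are at most $1$.

The other variance bound of [1], Theorem 12, states that $EV(X)\ge d_{\min}^2EV(V)$ for any $p\times r$ matrix $X$, where $d_{\min}$ is the least singular value of $X^TV$. It can be read off from (4) below, since $X^TV_k$ is a column of $X^TV$ for $k\le r$ and so has length at least $d_{\min}$.

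## 5 Conclusion

The variance bound of SPCArt follows from the fact that $r$ squared direction sines add up to $r-1$. The resulting proof applies at every iteration and gives the optimal factor in terms of the angles.

We leave two questions open. (1) What is the exact worst case over fixed points? Corollary 5 and Proposition 7 agree only to first order in $\theta$. (2) Does a better bound hold for the fixed points reached from the initialization $R=I$ used in [1]? We do not claim that our examples are reached from it.

## Appendix A Proofs of the Performance Bounds

### A.1 Explained Variance

**Theorem 4.** *If $\theta_i\le\theta\le\pi/2$ for all $i$, then*

$$EV(X)\ \ge\ \bigl[\cos\theta-\sqrt{r-1}\,\sin\theta\bigr]_+^2\,EV(V)\ \ge\ \bigl(\cos^2\theta-\sqrt{r-1}\,\sin2\theta\bigr)\,EV(V).$$

*Proof.* Let $v$ be one of $V_1,\dots,V_r$, and put $a_i=Z_i^Tv$. The $Z_i$ are an orthonormal basis of a subspace containing $v$, so $\sum_i a_i^2=1$.

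Write $X_i=\cos\theta_i\,Z_i+W_i$, where $W_i\perp Z_i$ and $\|W_i\|=\sin\theta_i\le\sin\theta$. By the Cauchy–Schwarz inequality,

$$(W_i^Tv)^2=\bigl(W_i^T(v-a_iZ_i)\bigr)^2\le(1-a_i^2)\sin^2\theta. \tag{3}$$

Now $X^Tv$ is the sum of the vectors $(a_i\cos\theta_i)_i$ and $(W_i^Tv)_i$. The first has length at least $c=\cos\theta$. Summing (3) over $i$ shows that the second has length at most $d=\sqrt{r-1}\sin\theta$. The triangle inequality gives $\|X^Tv\|\ge[c-d]_+$. Since $A^TA=\sum_{k=1}^p\sigma_k^2V_kV_k^T$,

$$EV(X)=\sum_{k=1}^p\sigma_k^2\,\|X^TV_k\|^2, \tag{4}$$

and the terms with $k\le r$ already add up to at least $[c-d]_+^2\,EV(V)$.

Finally, $[c-d]_+^2\ge c^2-2cd=\cos^2\theta-\sqrt{r-1}\sin2\theta$. Indeed, the difference is $d^2$ if $c\ge d$, and $c^2-2cd\le0$ otherwise. ∎

### A.2 Truncation by Energy

*Proof of Corollary 5.* Let $\tilde z$ be the truncated $Z_i$ before normalization. Then $\cos\theta_i=Z_i^T\tilde z/\|\tilde z\|=\|\tilde z\|\ge\sqrt{1-\lambda}$. Apply Theorem 4 with $\theta=\arcsin\sqrt\lambda$. ∎

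## Appendix B Proofs of Tightness

Let $J$ be the $r\times r$ all-ones matrix and $u=(1,\dots,1)^T/\sqrt r$. Both examples specify $Z$, with orthonormal columns, and $X$. The data are then built as follows.

Choose an orthogonal $R$ with first column $u$, and set $V=ZR$. Choose $U\in\mathbb R^{(r+1)\times r}$ with orthonormal columns, each summing to zero. For $0<\delta<1$, put

$$A=U\,\mathrm{diag}(1,\delta,\dots,\delta)\,V^T.$$

This matrix is centered and has PCA loadings $V$, with $Z=VR^T$ and $V_1=Zu$. By (4),

$$EV(X)/EV(V)\ \to\ \|C^Tu\|^2\qquad\text{as }\delta\to0. \tag{5}$$

### B.1 Arbitrary Unit Loadings

*Proof of Proposition 6.* Theorem 4 gives the lower bound. The factor vanishes for $\theta\ge\theta_0=\arcsin(1/\sqrt r)$, and an example for $\theta_0$ is admissible for every larger $\theta$. So assume $\theta\le\theta_0$. Take $p=r$, $Z=I$ and

$$X=C=\cos\theta\,I-\frac{\sin\theta}{\sqrt{r-1}}\,(J-I).$$

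The columns have unit length, all $\theta_i$ equal $\theta$, and $C^Tu=(\cos\theta-\sqrt{r-1}\sin\theta)\,u$. Now apply (5). ∎

### B.2 Fixed Points

*Proof of Proposition 7.* Put $\varepsilon=\sqrt{\lambda/(r-1)}$, so that $0<\varepsilon<1/r$. Let $\alpha=1-r\varepsilon\in(0,1)$ and $\beta=\sqrt{1-\alpha^2}$. Take $p=2r$ and

$$Z=\begin{bmatrix}G\\H\end{bmatrix},\qquad G=\alpha I+\varepsilon J,\qquad H=\beta\,(I-J/r).$$

The symmetric matrices $G$ and $H$ act as $1$ and $0$ on $u$, and as $\alpha$ and $\beta$ on $u^\perp$. Hence $Z^TZ=G^2+H^2=I$, and $G$ is positive definite.

Since $\beta>1-\alpha=r\varepsilon$, every entry of $H$ has magnitude at least $\beta/r>\varepsilon$. The diagonal entries of $G$ also exceed $\varepsilon$. The smallest entries in each column of $Z$ are thus the $r-1$ off-diagonal entries of $G$, and their squares add up to exactly $\lambda$. T-en removes these and no others. So all $\theta_i$ equal $\theta$, and

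$$X=\frac1{\sqrt{1-\lambda}}\begin{bmatrix}(\alpha+\varepsilon)I\\H\end{bmatrix},\qquad C=\frac{(\alpha+\varepsilon)\,G+H^2}{\sqrt{1-\lambda}}.$$

The matrix $C$ is symmetric and positive definite. Therefore $Polar(X^TV)=Polar(CR)=R$, and $(X,R)$ is a fixed point. The row condition follows from symmetry and $\|Z^TX_i\|\le1$. Finally,

$$C^Tu=\frac{\alpha+\varepsilon}{\sqrt{1-\lambda}}\,u=\frac{1-\sqrt{(r-1)\lambda}}{\sqrt{1-\lambda}}\,u,$$

and (5) gives the stated limit. ∎

## References

[1] Z. Hu, G. Pan, Y. Wang, and Z. Wu, "Sparse principal component analysis via rotation and truncation," arXiv:1403.1430, 2014. All numbering and comparisons refer to this version.

[2] I. T. Jolliffe, "Rotation of ill-defined principal components," *Applied Statistics*, vol. 38, pp. 139–147, 1989.

[3] J. Cadima and I. T. Jolliffe, "Loadings and correlations in the interpretation of principal components," *Journal of Applied Statistics*, vol. 22, pp. 203–214, 1995.

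[4] F. Chen and K. Rohe, "A new basis for sparse principal component analysis," arXiv:2007.00596, 2020.

[5] C. Xu, M. Yang, and J. Zhang, "A fast deflation method for sparse principal component analysis via subspace projections," arXiv:1912.01449, 2019.

[6] O. Christensen, "Frame perturbations," *Proc. Amer. Math. Soc.*, vol. 123, pp. 1217–1220, 1995.

[7] O. Christensen, "A Paley–Wiener theorem for frames," *Proc. Amer. Math. Soc.*, vol. 123, pp. 2199–2201, 1995.
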